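# A DIRECT PROOF OF THE NECESSARY CONDITIONS FOR UNBOUNDED CONVEX-VALUED DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loewen and Rockafellar showed that a solution of a Mayer problem governed by a convex-valued, possibly unbounded differential inclusion has one adjoint function satisfying the Hamiltonian inclusion, the partially convexified Euler-Lagrange inclusion, the maximum condition, and the transversality inclusion. Their main hypotheses are a sub-Lipschitz condition on the velocity sets and a pointedness condition on the state constraint. We give a short proof of the full theorem under the same hypotheses. The dynamic constraint is replaced by a mollified squared distance, and the only necessary condition used is the classical Euler equation for the resulting smooth problem. Two elementary inequalities for the squared distance then give both adjoint inclusions at once.

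**Key words.** Optimal control, differential inclusion, Euler-Lagrange inclusion, Hamiltonian inclusion, state constraint, penalty method

**AMS subject classifications.** 49K21, 49J52

The subject of this paper is the following problem, posed over arcs (absolutely continuous functions) $x\colon[a,b]\to\mathbb R^n$:

$$(P)\qquad\left[\begin{array}{l}\text{minimize }\ \ell(x(a),x(b))\\ \text{subject to }\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ \qquad (x(a),x(b))\in S,\\ \qquad x(t)\in X(t)\ \text{ for all } t.\end{array}\right.$$

The sets $F(t,x)$ are closed and convex but may be unbounded. Our aim is a self-contained proof of the necessary conditions of Loewen and Rockafellar [12, Thm. 4.3], restated below as Theorem 1.1.

The original proof starts from Clarke's Hamiltonian conditions for bounded inclusions [6, Thm. 3.5.2]. It also calls on the Hamiltonian analysis of [11], a subgradient formula for value functions, and a dualization theorem. Later work put the Euler-Lagrange inclusion first and freed it from the convexity hypothesis: see Mordukhovich [14], Ioffe [8], [9], Vinter and Zheng [18], Clarke [7], and Bettiol, Boccia, and Vinter [5].

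The most direct route to all of Theorem 1.1 that we know is that of [18], also presented in Vinter's book [17]. It has three stages. One proves necessary conditions for nonsmooth Bolza problems with finite Lagrangians (compare Ioffe and Rockafellar [10]), reduces $(P)$ to such problems by Ekeland's principle, and derives the Hamiltonian inclusion from a dualization theorem of the kind found in [15], [8], [4].

The proof given here needs no nonsmooth necessary condition, variational principle, subgradient calculus, or general dualization theorem. It rests on two properties of the function $\frac12\operatorname{dist}^2(v,F(t,x))$.

First, its gradient, wherever it exists, supplies both a normal to the graph of $F(t,\cdot)$ and a subgradient of the Hamiltonian. Each assertion takes one inequality.

Second, after a truncation of $F$, its gradient in $v$ is Hölder continuous in $x$. Mollifying in $x$ therefore averages the $x$-gradient while leaving the $v$-gradient almost unchanged. This is exactly the partial convexification in the Euler-Lagrange inclusion. The mollified function is continuously differentiable and convex in $v$, so the problems in which it serves as a penalty have solutions, and these obey the classical Euler equation.

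Several ingredients are borrowed. The closest precedent for the overall plan is the work of Aseev [1], who obtains the refined Euler-Lagrange inclusion under state constraints by approximating with unconstrained problems for smooth control systems. Mollification of nonsmooth control problems goes back to Warga [19]. Quadratic penalties were used to derive multiplier rules by Balakrishnan [2], McShane [13], and Berkovitz [3], and penalization by the distance to $F(t,x)$ is Clarke's device [6]. Truncation and the addition of a strictly convex term in the velocity are the two themes of [12] itself. We keep both, and prove what we need about them.

Section 1 states the hypotheses and the theorem. Section 2 localizes the constraints, and Section 3 establishes the two properties of the squared distance. Section 4 derives the necessary conditions, in the slightly sharper form of Theorem 4.2. Section 5 compares the argument with its predecessors.

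## 1. Hypotheses and Statement of the Theorem

Throughout, $\mathbb B$ is the *closed* unit ball and $\bar x$ is a solution of $(P)$. We write
$$\bar v=\dot{\bar x},\qquad e(x)=(x(a),x(b)),\qquad \bar e=e(\bar x).$$
The Hamiltonian is $H(t,x,p)=\sup\{\langle p,v\rangle: v\in F(t,x)\}$, and its subgradients are taken in $(x,p)$.

**Normals and Subgradients.** A vector $\zeta$ is a *regular normal* to a set $C$ at $c\in C$, written $\zeta\in\hat N_C(c)$, if $\langle\zeta,c'-c\rangle\le o(|c'-c|)$ for $c'\in C$. It is a *regular subgradient* of $f$ at a point $x$ where $f$ is finite, written $\zeta\in\hat\partial f(x)$, if
$$f(x')\ge f(x)+\langle\zeta,x'-x\rangle+o(|x'-x|).$$
In either case $\zeta$ is called *proximal* if the error term can be taken quadratic. If $c$ is a point of $C$ nearest to $y$, every nonnegative multiple of $y-c$ is a proximal normal at $c$.

The closed sets $N_C(c)$ and $\partial f(x)$ consist of the limits of regular normals at points $c_k\to c$, and of regular subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. For locally closed sets and lower semicontinuous functions, the proximal objects have the same limits [16, 6.18, 8.47], so the notation agrees with [12]. About Clarke's subgradient set $\bar\partial f(x)$ we need only know that it is convex and contains $\partial f(x)$.

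**Hypotheses.** Let $\Omega$ be a relatively open subset of $[a,b]\times\mathbb R^n$ containing $\operatorname{gph}\bar x$, with sections $\Omega_t$. Only arcs with graph in $\Omega$ compete in $(P)$. The standing assumptions of [12] are these.

- **(H1)** With $S_0=\operatorname{cl}\Omega_a\times\operatorname{cl}\Omega_b$, the function $\ell$ is locally Lipschitz on $S_0$ and $S\cap S_0$ is closed.
- **(H2)** On $\Omega$, the values of $F$ are nonempty, closed, and convex.
- **(H3)** $F$ is Lebesgue $\times$ Borel measurable.
- **(H4)** Each $X(t)$ is closed, and $\operatorname{dist}(x,X(t'))\to0$ as $t'\to t$ whenever $(t,x)\in\Omega\cap\operatorname{gph}X$.

Replacing $S$ by $S\cap S_0$ affects neither the optimality of $\bar x$ nor $N_S(\bar e)$, so we take $S$ closed.

One of two continuity conditions is also imposed. In both, $I\times U$ denotes a relatively open product neighbourhood in $[a,b]\times\mathbb R^n$.

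**(i)** The arc $\bar x$ is Lipschitz, and $F$ is *sub-Lipschitzian* along it: for each point of $\operatorname{gph}\bar x$ and each $\rho\ge0$, there are a neighbourhood $I\times U$ of the point and a constant $\alpha\ge0$ with
$$F(t,y)\cap\rho\mathbb B\subseteq F(t,x)+\alpha|y-x|\mathbb B\qquad(t\in I,\ x,y\in U).$$

**(ii)** $F$ is *integrably sub-Lipschitzian in the large* along $\bar x$: for each point of $\operatorname{gph}\bar x$ there are a neighbourhood $I\times U$, an integrable function $\alpha\ge0$ on $I$, and a constant $\beta\ge0$ with
$$F(t,y)\cap\rho\mathbb B\subseteq F(t,x)+(\alpha(t)+\beta\rho)|y-x|\mathbb B\qquad(t\in I,\ x,y\in U,\ \rho\ge0).$$

**Jump Directions.** Let $K(t)$ be the closed convex hull of all limits of proximal normals to $X(\tau_i)$ at $y_i$, where $(\tau_i,y_i)\to(t,\bar x(t))$ in $\operatorname{gph}X$. This is the cone $\overline N_X(t,\bar x(t))$ of [12, (1.7)]. The constraint qualification asks that it be pointed:
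$$K(t)\cap(-K(t))=\{0\}\quad\text{for all }t\in[a,b].\tag{CQ}$$

A function $p$ of bounded variation is determined by $p(a)$ and the measure $dp$ through $p(t)=p(a)+dp([a,t])$ for $a<t\le b$. As usual under state constraints, $dp$ may have atoms at $a$ and $b$. A measure is *$K(t)$-valued* if it has the form $\nu\,d\mu$ with $\mu\ge0$ and $\nu(t)\in K(t)$.

**1.1. THEOREM** (Loewen and Rockafellar). *Let $\bar x$ solve $(P)$. Assume (H1)–(H4), (CQ), and either (i) or (ii). Then there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, with the following properties, the first three holding for almost every $t$:*

(a) $(-\dot p(t),\bar v(t))\in\bar\partial H(t,\bar x(t),p(t))-K(t)\times\{0\}$;

(b) $\dot p(t)\in\operatorname{co}\{u:(u,p(t))\in N_{\operatorname{gph}F(t,\cdot)}(\bar x(t),\bar v(t))\}+K(t)$;

(c) $\langle p(t),\bar v(t)\rangle=H(t,\bar x(t),p(t))$;

(d) $(p(a),-p(b))\in\lambda\,\partial\ell(\bar e)+N_S(\bar e)$;

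(e) *the singular part of $dp$ is $K(t)$-valued, and so is carried by the set*
$$\{t:K(t)\ne\{0\}\}=\{t:(t,\bar x(t))\in\operatorname{bdry}\operatorname{gph}X\}.$$

## 2. Localization of the Constraints

**The Velocity Sets.** Conditions (i) and (ii) will be used only through the following consequence.

**(L)** There are constants $\varepsilon,m>0$ and a positive integrable function $R$ such that $\bar x(t)+\varepsilon\mathbb B\subseteq\Omega_t$ for all $t$ and, for almost all $t$,
$$F(t,y)\cap(\bar v(t)+R(t)\mathbb B)\subseteq F(t,x)+mR(t)|y-x|\mathbb B\qquad(x,y\in\bar x(t)+\varepsilon\mathbb B).$$

The next two lemmas condense the truncation argument of [12, Section 2].

**2.1. LEMMA.** *Each of (i) and (ii) implies (L).*

*Proof.* In case (i), fix $\rho=1+\|\bar v\|_\infty$. In either case, cover the compact set $\operatorname{gph}\bar x$ by finitely many of the neighbourhoods provided, with data $\alpha_i$ or $(\alpha_i,\beta_i)$. By the Lebesgue number lemma, for small $\varepsilon$ each set $\{t\}\times(\bar x(t)+\varepsilon\mathbb B)$ lies in $\Omega$ and in one of these neighbourhoods.

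In case (i), take $R\equiv1$ and $m=1+\max\alpha_i$. In case (ii), extend each $\alpha_i$ by zero, take $R=1+|\bar v|+\sum\alpha_i$ and $m=1+2\max\beta_i$, and use $\rho=2R(t)$. □

From now on we assume (H1)–(H3), (L), and the closedness of the sets $X(t)$. Shrink $\varepsilon$ so that $m\varepsilon\le1/4$, and put
$$M=4m,\qquad G(t,x)=F(t,x)\cap(\bar v(t)+R(t)\mathbb B).$$
When dealing with $F$ and $G$, we disregard the null set of times at which (L) or $\bar v(t)\in F(t,\bar x(t))$ fails.

**2.2. LEMMA.** *For $x,y\in\bar x(t)+\varepsilon\mathbb B$, the compact convex set $G(t,x)$ is nonempty, and*
$$G(t,y)\subseteq G(t,x)+MR(t)|y-x|\mathbb B.$$

*Proof.* Suppress $t$. Since $\bar v\in F(\bar x)$, condition (L) gives $v_0\in F(x)$ with $|v_0-\bar v|\le R/2$. Let $v\in G(y)$ and $\theta=m|y-x|\le1/2$. By (L) again, some $v_1\in F(x)$ has $|v_1-v|\le\theta R$. The point $v'=(1-2\theta)v_1+2\theta v_0$ lies in $F(x)$, and
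$$|v'-\bar v|\le(1-2\theta)(1+\theta)R+\theta R\le R,\qquad |v'-v|\le\theta R+2\theta\cdot\tfrac32R=4\theta R.\quad\square$$

**The State Constraint.** It is enough to enforce this constraint at countably many times.

**2.3. LEMMA.** *There is a sequence $(t_j)$ in $[a,b]$ such that any continuous function $x$ with $x(t_j)\in X(t_j)$ for all $j$ satisfies $x(t)\in X(t)$ for all $t$.*

*Proof.* The sets $\{x:x(t)\notin X(t)\}$, $t\in[a,b]$, are open in the separable metric space $C([a,b];\mathbb R^n)$. By Lindelöf's theorem, countably many of them have the same union as the whole family. □

## 3. Calculus of the Squared Distance

In this section $t$ is fixed and omitted from the notation. For $x\in\bar x+\varepsilon\mathbb B$ and $v\in\mathbb R^n$, let $w(x,v)$ be the point of $G(x)$ nearest to $v$, and set
$$\varphi(x,v)=\frac{\operatorname{dist}^2(v,G(x))}{2R},\qquad q(x,v)=\frac{v-w(x,v)}{R}.$$
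Since $G(x)$ is convex, $\varphi(x,\cdot)$ is convex and has the $(1/R)$-Lipschitz gradient $q(x,\cdot)$. The vector $q(x,v)$ is normal to $G(x)$ at $w(x,v)$.

The function $\operatorname{dist}(v,G(\cdot))$ is bounded by $R+|v-\bar v|$, and by Lemma 2.2 it is Lipschitz of rank $MR$. Hence
$$R|q(x,v)|\le R+|v-\bar v|,\qquad|\varphi(x,v)-\varphi(y,v)|\le M(R+|v-\bar v|)\,|x-y|.\tag{3.1}$$
By Rademacher's theorem, $\nabla_x\varphi(x,v)$ exists for almost every $x$. Wherever it exists, the same Lipschitz rank gives
$$|\nabla_x\varphi(x,v)|\le MR\,|q(x,v)|.\tag{3.2}$$

**The Two Inequalities.** The following lemma takes the place of the dualization theorems of [15], [8], [4]. It is an elementary relative of those results, made easy by working at a point of differentiability.

**3.1. LEMMA.** *Let $|x-\bar x|<\varepsilon$, and suppose that $u=\nabla_x\varphi(x,v)$ exists. Write $w=w(x,v)$ and $q=q(x,v)$, and suppose that $|w-\bar v|<R$. Then for every $\theta>0$,*
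$$(\theta u,\theta q)\in\hat N_{\operatorname{gph}F}(x,w),\qquad H(x,\theta q)=\langle\theta q,w\rangle,\qquad(-\theta u,w)\in\hat\partial H(x,\theta q).$$

*Proof.* The graphs of $F$ and $G$ coincide near $(x,w)$. For nearby $(x',w')\in\operatorname{gph}F$ we therefore have
$$\varphi(x',v)\le\frac{|v-w'|^2}{2R}=\varphi(x,v)-\langle q,w'-w\rangle+\frac{|w'-w|^2}{2R}.\tag{3.3}$$
Expanding the left side to first order in $x'-x$ gives the first assertion. The second holds because $q$ is normal at $w$ to $G(x)$, and hence to the convex set $F(x)$.

For $x'$ near $x$ and any $p'$, the point $w(x',v)$ lies in $F(x')$. Young's inequality gives
$$H(x',p')\ge\langle p',v\rangle-\langle p',v-w(x',v)\rangle\ge\langle p',v\rangle-\frac{R|p'|^2}{2\theta}-\theta\varphi(x',v).\tag{3.4}$$
At $(x',p')=(x,\theta q)$ the right side equals $\langle\theta q,v-Rq\rangle=H(x,\theta q)$. It is differentiable there, with gradient $(-\theta u,v-Rq)=(-\theta u,w)$. This proves the third assertion. □

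**Mollification.** Consider integers $k\ge4M$ with $k^{-2}<\varepsilon/2$. Let $\kappa_k$ be a smooth probability density supported in $k^{-2}\mathbb B$. For $|x-\bar x|\le\varepsilon/2$, define
$$L_k(x,v)=k\int\varphi(y,v)\,\kappa_k(y-x)\,dy.$$
This function is nonnegative, convex in $v$, and continuously differentiable in $(x,v)$. Its gradients $\nabla_xL_k$ and $\nabla_vL_k$ are the corresponding averages of $k\nabla_x\varphi(y,v)$ and $kq(y,v)$ over $y\in x+k^{-2}\mathbb B$. We show that the second of these integrands is almost constant.

**3.2. LEMMA.** *Let $\pi=\nabla_vL_k(x,v)$. Then*
$$|kq(y,v)-\pi|\le2\sqrt{M/k}\,(1+|\pi|)\quad\text{for all }y\in x+k^{-2}\mathbb B,\tag{3.5}$$
$$|\nabla_xL_k(x,v)|\le2MR\,(1+|\pi|).\tag{3.6}$$

*Proof.* Let $y,y'\in x+k^{-2}\mathbb B$, with associated vectors $w,q$ and $w',q'$. The point $w'$ is within $MR|y-y'|$ of $G(y)$, and $q$ is normal to $G(y)$ at $w$. Thus
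$$\langle q,w'-w\rangle\le MR|y-y'|\,|q|.$$
Add the symmetric inequality and use $w'-w=R(q-q')$ to get
$$|q-q'|^2\le M|y-y'|\,(|q|+|q'|).$$

Let $Q$ be the supremum of $k|q(\cdot,v)|$ on $x+k^{-2}\mathbb B$, which is finite by (3.1). The last inequality gives $|kq-kq'|^2\le4MQ/k$. Averaging over $y'$, we find
$$|kq-\pi|\le2\sqrt{MQ/k}\le\sqrt{M/k}\,(1+Q).$$
Since $\sqrt{M/k}\le1/2$, it follows that $Q\le|\pi|+(1+Q)/2$, that is, $1+Q\le2(1+|\pi|)$. This proves (3.5). Estimate (3.6) follows because $|\nabla_xL_k|\le MRQ$ by (3.2). □

**Limits of Gradients.** Both adjoint inclusions will be read from the compact set
$$D(p)=\big\{u:\ |u|\le MR|p|,\ \ (u,p)\in N_{\operatorname{gph}F}(\bar x,\bar v),\ \ (-u,\bar v)\in\partial H(\bar x,p)\big\}.\tag{3.7}$$

**3.3. PROPOSITION.** *Suppose that, along a sequence of indices $k\to\infty$, we have $x_k\to\bar x$, $v_k\to\bar v$, $\lambda_k\in(0,1]$, and $\lambda_k\nabla_vL_k(x_k,v_k)\to p$. Then $\langle p,\bar v\rangle=H(\bar x,p)$, the set $D(p)$ is nonempty, and*
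$$\operatorname{dist}\big(\lambda_k\nabla_xL_k(x_k,v_k),\ \operatorname{co}D(p)\big)\to0.$$

*Proof.* Choose any points $y_k\in x_k+k^{-2}\mathbb B$ at which $\varphi(\cdot,v_k)$ is differentiable, and put
$$u_k=k\lambda_k\nabla_x\varphi(y_k,v_k),\qquad p_k=k\lambda_kq(y_k,v_k),\qquad w_k=w(y_k,v_k).$$
By (3.5), $p_k\to p$. Also $w_k\to\bar v$, because $|w_k-v_k|\le|v_k-\bar v|+MR|y_k-\bar x|$.

For $v\in G(\bar x)$, Lemma 2.2 gives $\langle p_k,v-w_k\rangle\le MR|y_k-\bar x|\,|p_k|$. In the limit, $\langle p,v-\bar v\rangle\le0$. Convexity extends this to all $v\in F(\bar x)$, so $\langle p,\bar v\rangle=H(\bar x,p)$.

For large $k$, Lemma 3.1 applies with $\theta=k\lambda_k$. It yields
$$(u_k,p_k)\in\hat N_{\operatorname{gph}F}(y_k,w_k),\qquad(-u_k,w_k)\in\hat\partial H(y_k,p_k),$$
and $H(y_k,p_k)=\langle p_k,w_k\rangle\to H(\bar x,p)$. By (3.2), $|u_k|\le MR|p_k|$. Thus $(u_k)$ is bounded and all its cluster points lie in $D(p)$.

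Since the $y_k$ were arbitrary, $\operatorname{dist}(k\lambda_k\nabla_x\varphi(y,v_k),D(p))$ tends to zero uniformly over the points $y$ of differentiability in $x_k+k^{-2}\mathbb B$. Averaging over $y$ completes the proof, because the distance to $\operatorname{co}D(p)$ is a convex function. □

*Remark.* We have not needed $H$ to be lower semicontinuous, and nothing changes if its subgradients are defined through its lower closure. The minorant in (3.4) is continuous, so it also lies below the closure. The bound $H(x',p')\ge\langle p',w(x',\bar v)\rangle$ shows that $H$ agrees with its closure at the limit point $(\bar x,p)$.

## 4. The Necessary Conditions

We restore the variable $t$, writing $\varphi(t,x,v)$, $L_k(t,x,v)$, and $D(t,p)$, and we add (CQ) to our assumptions. The letter $C$ denotes constants independent of $k$. Subsequences are not relabelled.

The intersection of two closed-valued measurable multifunctions is measurable, and the distance from a fixed point to such a multifunction is a measurable function [16, 14.11, 14.3]. By (H3), therefore, $\varphi(t,\bar x(t)+y,v)$ is measurable in $t$. It is continuous in $(y,v)$, and both properties pass to $L_k$ and its gradient. All integrands below are thus measurable.

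**The Penalized Problems.** Let $\mathcal H$ be the Hilbert space $L^2(dt/R(t);\mathbb R^n)$. Let $E$ be the Hilbert space of arcs $h$ with $\dot h\in\mathcal H$, normed by
$$\|h\|^2=|h(a)|^2+\int_a^b\frac{|\dot h|^2}{R}\,dt.$$
The Cauchy-Schwarz inequality gives $\int_s^t|\dot h|\le\|h\|(\int_s^tR)^{1/2}$. By the Arzelà-Ascoli theorem, weakly convergent sequences in $E$ converge uniformly.

Fix $r>0$ so small that $\ell$ is Lipschitz on $\bar e+r\mathbb B$ and that $\|h\|\le r$ implies $\|h\|_\infty\le\varepsilon/2$. Let $\mathcal A=\{\bar x+h:\|h\|\le r\}$, with the weak topology carried over from $E$. For $x\in\mathcal A$ and $c\in\bar e+r\mathbb B$, define
$$\begin{aligned}J_k(x,c)={}&\ell(c)+\tfrac12\|x-\bar x\|^2+\int_a^bL_k(t,x,\dot x)\,dt\\&+\frac k2\Big[\,|e(x)-c|^2+\operatorname{dist}^2(e(x),S)+\sum_{j\le k}\operatorname{dist}^2(x(t_j),X(t_j))\Big],\end{aligned}$$
where the times $t_j$ come from Lemma 2.3.

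**4.1. LEMMA.** *Each $J_k$ has a minimizer $(x_k,c_k)$. Along a subsequence, $\|x_k-\bar x\|\to0$ and $c_k\to\bar e$.*

*Proof.* Put $\Phi(x)=\int_a^b\varphi(t,x,\dot x)\,dt$. If $x_i\to x$ weakly in $\mathcal A$, then (3.1) gives
$$\Phi(x_i)=\int_a^b\varphi(t,x,\dot x_i)\,dt+O(\|x_i-x\|_\infty).$$
The integral on the right is a convex function of $\dot x_i-\bar v\in\mathcal H$. It is lower semicontinuous by Fatou's lemma, and hence weakly so. Thus $\Phi(x)\le\liminf\Phi(x_i)$. The same argument applies to $\int L_k$. So $J_k$ is weakly sequentially lower semicontinuous on a weakly sequentially compact set, and it attains its minimum.

By (3.1), $|\int L_k(t,x,\dot x)\,dt-k\Phi(x)|\le C/k$ on $\mathcal A$. Since $\Phi(\bar x)=0$,
$$J_k(x_k,c_k)\le J_k(\bar x,\bar e)\le\ell(\bar e)+C/k.\tag{4.1}$$
As $\ell(c_k)$ is bounded, both $\Phi(x_k)$ and the bracket in $J_k(x_k,c_k)$ tend to zero.

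Pass to a subsequence with $x_k\to x$ weakly and $c_k\to c$. Then $\Phi(x)=0$, so $\dot x\in G(t,x)\subseteq F(t,x)$ a.e. Moreover $e(x)=c\in S$, and $x(t_j)\in X(t_j)$ for every $j$. By Lemma 2.3, $x$ is admissible for $(P)$, whence $\ell(c)\ge\ell(\bar e)$. Now (4.1) gives
$$\limsup\tfrac12\|x_k-\bar x\|^2\le\ell(\bar e)-\ell(c)\le0.$$
In particular $x=\bar x$ and $c=\bar e$. □

**The Euler Equation.** For large $k$ we have $\|x_k-\bar x\|<r$ and $|c_k-\bar e|<r$. Choose $s_k\in S$ nearest to $e(x_k)$ and, for $j\le k$, choose $y_{kj}\in X(t_j)$ nearest to $x_k(t_j)$. Because $\bar x$ is admissible,
$$s_k\to\bar e,\qquad\max_{j\le k}|y_{kj}-\bar x(t_j)|\le2\|x_k-\bar x\|_\infty\to0.\tag{4.2}$$
Set
$$\xi_k=k(e(x_k)-c_k),\qquad\zeta_k=k(e(x_k)-s_k),\qquad\nu_{kj}=k(x_k(t_j)-y_{kj}).$$
The vectors $\zeta_k$ and $\nu_{kj}$ are proximal normals to $S$ at $s_k$ and to $X(t_j)$ at $y_{kj}$. Minimality in $c$ says that $\xi_k$ is a proximal subgradient of $\ell$ at $c_k$. In particular, $(\xi_k)$ is bounded. We also write
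$$u_k=\nabla_xL_k(t,x_k,\dot x_k),\qquad\pi_k=\nabla_vL_k(t,x_k,\dot x_k),\qquad z_k=(\dot x_k-\bar v)/R,$$
$$\eta_k=(\eta_k^a,\eta_k^b)=\xi_k+\zeta_k+(x_k(a)-\bar x(a),\,0).$$

In $J_k(\cdot,c_k)$, replace the squared distances to $S$ and $X(t_j)$ by $|e(x)-s_k|^2$ and $|x(t_j)-y_{kj}|^2$. This can only increase the functional, and it preserves the value at $x_k$. So $x_k$ is still a minimizer, and the derivative in every direction $h\in E$ vanishes:
$$\langle\eta_k,e(h)\rangle+\int_a^b\big(\langle u_k,h\rangle+\langle\pi_k+z_k,\dot h\rangle\big)\,dt+\sum_{j\le k}\langle\nu_{kj},h(t_j)\rangle=0.\tag{4.3}$$
Differentiation under the integral is justified by (3.1), which bounds the difference quotients of $L_k$ by the integrable function $k(R+|\dot x_k-\bar v|+|\dot h|)(M|h|+|\dot h|/R)$.

Define $p_k\in BV$ by
$$p_k(a)=\eta_k^a,\qquad dp_k=u_k\,dt+\sum_{j\le k}\nu_{kj}\,\delta_{t_j}.$$
Integration by parts turns (4.3) into
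$$\langle\eta_k^b+p_k(b),h(b)\rangle+\int_a^b\langle\pi_k+z_k-p_k,\dot h\rangle\,dt=0.$$
Since $h(b)\in\mathbb R^n$ and $\dot h\in\mathcal H$ can be chosen independently,
$$(p_k(a),-p_k(b))=\eta_k,\qquad p_k=\pi_k+z_k\ \text{ a.e.}\tag{4.4}$$

**Passage to the Limit.** Let $\gamma_k=|p_k(a)|+\sum_{j\le k}|\nu_{kj}|$. From (3.6), (4.4), and Lemma 4.1,
$$|u_k|\le2MR\,(1+|p_k|+|z_k|)\ \text{ a.e.},\qquad\int_a^bR|z_k|^2\,dt\to0.$$
Gronwall's inequality gives $\sup|p_k|\le C(1+\gamma_k)$, and therefore $\|u_k\|_{\mathcal H}\le C(1+\gamma_k)$.

If $(\gamma_k)$ is bounded, put $\lambda_k=\lambda=1$. Otherwise pass to a subsequence with $1\le\gamma_k\to\infty$, and put $\lambda_k=1/\gamma_k$ and $\lambda=0$. In both cases $\lambda_k\to\lambda$ and $\lambda_k(1+\gamma_k)$ is bounded.

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. We record the times and directions of the jumps in a nonnegative measure on $[a,b]\times\mathbb S$:
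$$\sigma_k=\lambda_k\sum_{j\le k,\ \nu_{kj}\ne0}|\nu_{kj}|\ \delta_{(t_j,\ \nu_{kj}/|\nu_{kj}|)}.$$
Along a further subsequence:

- $z_k\to0$ almost everywhere;
- $\xi_k\to\xi$, and $\lambda_kp_k(a)$ converges to a vector that we call $p(a)$;
- $\lambda_ku_k\to u$ weakly in $\mathcal H$;
- $\sigma_k\to\sigma$ weak\*.

Disintegrate $\sigma$ as $\sigma^t(d\omega)\,\mu(dt)$, where $\mu$ is its marginal on $[a,b]$ and the $\sigma^t$ are probability measures on $\mathbb S$. Complete the definition of $p$ by
$$\nu(t)=\int_{\mathbb S}\omega\,\sigma^t(d\omega),\qquad dp=u\,dt+\nu\,d\mu.\tag{4.5}$$
For $t>a$ we have
$$\lambda_kp_k(t)=\lambda_kp_k(a)+\int_a^t\lambda_ku_k\,ds+\int_{[a,t]\times\mathbb S}\omega\,d\sigma_k.$$
Hence $\lambda_kp_k(t)\to p(t)$ at $t=b$ and at every $t$ that is not an atom of $\mu$.

**The Jump Directions.** Every point $(t,\omega)$ in the support of $\sigma$ is a limit of points in the supports of the $\sigma_k$. By (4.2) and the definition of $K(t)$, it satisfies $\omega\in K(t)$. Thus $\sigma^t$ is carried by $K(t)\cap\mathbb S$ for $\mu$-almost every $t$.

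A pointed closed convex cone in $\mathbb R^n$ admits a linear functional that is positive on its nonzero elements. So (CQ) implies
$$\nu(t)\in K(t)\setminus\{0\}\quad\text{for $\mu$-almost every }t.\tag{4.6}$$
We redefine $\nu$ to be zero on a $\mu$-null Borel set containing the exceptional times.

**The Adjoint Inclusions and the Maximum Condition.** For almost every $t$ we have $x_k(t)\to\bar x(t)$, $\dot x_k(t)\to\bar v(t)$, and, by (4.4), $\lambda_k\pi_k(t)\to p(t)$. Proposition 3.3 gives the maximum condition (c), together with
$$\operatorname{dist}\big(\lambda_ku_k(t),\operatorname{co}D(t,p(t))\big)\to0.$$
By Mazur's lemma, there are convex combinations of ever later terms of $(\lambda_ku_k)$ that converge to $u$ in $\mathcal H$, and along a subsequence almost everywhere. As $\operatorname{co}D(t,p(t))$ is compact and convex,
$$u(t)\in\operatorname{co}D(t,p(t))\quad\text{a.e.}\tag{4.7}$$

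**Transversality.** We have $\xi\in\partial\ell(\bar e)$ because $c_k\to\bar e$. By (4.4), the proximal normals $\lambda_k\zeta_k$ converge to $(p(a),-p(b))-\lambda\xi$. This vector lies in $N_S(\bar e)$ because $s_k\to\bar e$. Thus (d) holds.

**Nontriviality.** Suppose $\lambda=0$. Then $\lambda_k\gamma_k=1$ for all $k$, so
$$|p(a)|+\mu([a,b])=1.$$
If $p$ vanished identically, (4.7) and the bound in (3.7) would give $u=0$ a.e. Then $\nu\,d\mu=dp=0$, and (4.6) would force $\mu=0$. This contradicts the last display.

**The Main Result.** We have proved the following.

**4.2. THEOREM.** *Let $\bar x$ solve $(P)$. Assume (H1)–(H3), (L), (CQ), and that each $X(t)$ is closed. Then there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, that satisfy (c) and (d) of Theorem 1.1 and for which*
$$dp=u\,dt+\nu\,d\mu.$$
*Here $\mu$ is a finite nonnegative measure, $\nu$ is a bounded Borel selection of $K$, and $u$ is an integrable function such that, for almost every $t$,*
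$$u(t)\in\operatorname{co}\big\{u':\ (u',p(t))\in N_{\operatorname{gph}F(t,\cdot)}(\bar x(t),\bar v(t)),\ \ (-u',\bar v(t))\in\partial H(t,\bar x(t),p(t))\big\}.\tag{4.8}$$

*Proof of Theorem 1.1.* By Lemma 2.1, Theorem 4.2 applies. Write $d\mu=g\,dt+d\mu_s$, with $g\ge0$ and $\mu_s$ singular. Then $\dot p=u+g\nu$ a.e., and $g\nu$ is an integrable selection of $K$. Inclusion (4.8) gives (b) at once. It also gives (a), since $\bar\partial H$ is convex and contains $\partial H$. The singular part of $dp$ is $\nu\,d\mu_s$, which is $K(t)$-valued.

It remains to identify the two sets in (e), the boundary being taken relative to $[a,b]\times\mathbb R^n$. If $(t,\bar x(t))$ is interior to $\operatorname{gph}X$, all nearby proximal normals vanish and $K(t)=\{0\}$. Otherwise there are points $(\tau_i,x_i)\to(t,\bar x(t))$ with $x_i\notin X(\tau_i)$. By (H4), points $y_i\in X(\tau_i)$ nearest to $x_i$ exist for large $i$ and tend to $\bar x(t)$. The proximal normals $(x_i-y_i)/|x_i-y_i|$ then cluster at a unit vector of $K(t)$. □

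## 5. Epilogue

**Comparison of the Proofs.** Each of the three stages described in the introduction has an elementary replacement. The necessary conditions for a nonsmooth Bolza problem give way to the first variation (4.3). The reduction by Ekeland's principle gives way to the direct method in Lemma 4.1. The dualization theorem gives way to inequalities (3.3) and (3.4). In comparison with Aseev's method [1], the object smoothed is a Lagrangian, so there is no approximating control system to construct and no maximum principle to invoke.

**The Role of the Hypotheses.** Pointedness of $K(t)$ serves only to keep jumps from cancelling in (4.6), and so to secure nontriviality. Lower semicontinuity of $X$ serves only to identify the two sets in (e). Optimality of $\bar x$ is used once, in Lemma 4.1, against an arc with $|x-\bar x|\le\varepsilon$ and $|\dot x-\bar v|\le R$ a.e. Theorem 4.2 therefore remains true if $\bar x$ is optimal only among such arcs.

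**Scope.** Inclusion (4.8) contains the partially convexified Hamiltonian inclusion, which implies (a). That refinement is known from [15], [8], [18], and here it requires no additional argument. On the other hand, convexity of the velocity sets is essential to Section 3 and to Lemma 4.1. The method as given does not recover the Euler-Lagrange theorems for nonconvex inclusions in [14], [8], [18], [7].
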